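\documentclass[onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\dfc}{def}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Ent}{Ent}

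\title{The Limits of Adaptive Reading for Linear Codes in Distributed DNA Data Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keeping the strands of a DNA storage code in $M$ separate containers lets the reader decide, after every read, where to sample next. We bound the number of reads that this freedom can save in recovering the full message of a linear code. For noiseless reads, we prove that if an adaptive reader needs $T$ reads on average, then one container holding a suitable fixed mixture of the $M$ containers needs at most $(H_M+3)T$, where $H_M$ is the $M$-th harmonic number. This holds for every dimension, field and abundance profile, and the ratio $H_M$ is attained. The factor improves to $1+o(1)$ when $M=o(\delta T)$, where $\delta$ is the relative distance of the code weighted by the mixture. For codes of dimension $k$ whose rate and relative distance are bounded away from zero, the best use of $2\le M\le k$ containers saves between $\Omega(M)$ and $O(\sqrt{Mk\ln(ek/M)})$ reads over the best single container. For such codes, a constant fraction of the cost can therefore be saved if and only if $M$ is proportional to $k$. We also prove versions of the logarithmic and $1+o(1)$ bounds for additive noise with bounded likelihood ratios and error-free strand indices.
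\end{abstract}

\section{Introduction}\label{sec:intro}

A DNA storage system encodes a message into short strands and keeps many copies of each in a container. A sequencer cannot ask for a particular strand. It returns random ones, and it must continue until the strands seen so far determine the message. For a linear code with generator matrix $\bG\in\Fq^{k\times n}$, this means drawing random columns of $\bG$ until they span $\Fq^k$. The expected number of draws measures the sequencing cost. Its study, known as the \emph{coverage depth problem}, was begun by Bar-Lev, Sabary, Gabrys and Yaakobi~\cite{BSGY25}.

Kong, Elishco, Wang and Duman~\cite{KEWD26} recently considered strands that are divided among $M$ containers, with one read taken from each container per round. Parallel reading reduces latency, and their central question is when it also reduces the total number of reads. For MDS codes of constant rate, they found that containers of constant size can save a constant fraction of the reads, while containers of size $k^{\varepsilon}$ save nothing to first order. They left nonuniform, asynchronous, adaptive and noisy sampling as an open problem.

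This paper studies that question for all linear codes and all ways of reading the containers.

\subsection{Related Work}

For one container with uniform sampling, MDS codes are optimal when they exist~\cite{BSGY25}. Formulas for codes over small fields appear in~\cite{BRY26}. Simplex codes were shown to be optimal in~\cite{KEWD26,GGBYR26}, and Hamming and first-order Reed--Muller codes in~\cite{GGBYR26}. Kova\v{c}evi\'c~\cite{Kov26} proved that the uniform law is the best sampling law for every transitive matroid. Levy, Con, Yaakobi and Kiah~\cite{LCYK26} studied the repair of a failed container. In all of these works the sampling schedule is fixed in advance.

The closest earlier result on adaptive schedules is due to Goemans and Vondr\'ak~\cite{GV06}. For stochastic set cover in which items may be reused, they showed that the worst-case gap between adaptive and nonadaptive policies is logarithmic in the size of the ground set. When each item may be used only once, the gap is polynomial in the covering target~\cite{GV06,AAK19}. In our setting, the standard covering argument (Lemma~\ref{lem:exit}) bounds the gap by $H_k$, and waiting for each container in turn bounds it by $M$. For a long code and a moderate number of containers, these bounds leave open the possibility that $M$ containers divide the cost by $M$. We show that they cannot.

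Our proofs use three known tools: the concavity of the expected matroid rank under Poisson sampling, due to Dughmi, Roughgarden and Yan~\cite{DRY11}; the Harris inequality~\cite{Har60}; and, for noisy reads, Wu's logarithmic Sobolev inequality~\cite{Wu00}. The role of the minimum distance in our bounds parallels the threshold theorem of Tillich and Z\'emor~\cite{TZ00}, which concerns a single channel.

\subsection{Adaptive Full-Message Recovery}

We allow each container an arbitrary sampling law, and we let the reader choose every read in the light of all earlier ones. This includes the synchronous model of~\cite{KEWD26}, unequal sequencing rates, and schemes that abandon a container once it has little left to offer.

The benchmark is a single container. Suppose that the reader takes $m_i$ reads from container $i$ on average. We pour the containers together in the proportions $m_1:\cdots:m_M$ and sample from the mixture. The mixture keeps the reader's average allocation and loses all of its control over individual reads, so the comparison measures the value of that control.

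\subsection{Main Contributions}

\begin{itemize}
\item For noiseless reads and every linear code, the mixture costs at most $H_M+3$ times as much as the adaptive reader (Theorem~\ref{thm:main}). The classical coupon collector attains the ratio $H_M$, so the worst-case ratio is determined to within an additive constant.

\item We refine this bound in terms of an effective distance $D$, the least expected number of reads that fall in the support of a nonzero codeword. The ratio is at most $4+\ln(M/D)$ for $D\le M$, and at most $1+5\sqrt{(M/D)\ln(eD/M)}$ for $D\ge M$. Examples show that the first bound is tight up to an additive constant, and that the excess over one in the second is tight up to the logarithmic factor.

\item For noiseless reads and codes with rate and relative distance bounded away from zero, $M\le k$ optimally filled and optimally read containers save a constant fraction of the best single-container cost exactly when $M=\Theta(k)$ (Theorem~\ref{thm:good}). Thus the contrast between small and large containers, observed in~\cite{KEWD26} for MDS codes under one schedule, has a counterpart for every asymptotically good code under the best schedule.

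\item Under additive noise with log-likelihood ratios at most $L$ and error-free indices, an adaptive reader with error probability at most $\varepsilon\le1/2$ can be replaced by a mixture with error probability $O(\varepsilon\ln(1/\varepsilon))$. The cost grows by a factor of at most $(\ln(M(L+2)/\varepsilon)+10)/(1-\varepsilon)$. Under a distance condition, the factor is $(1+o(1))/(1-\varepsilon)$ and the error probability vanishes (Theorem~\ref{thm:noisy}).
\end{itemize}

The main step is to remove the dimension from the problem. A reader may make a very large number of decisions, but the sample it ends with is determined by $M$ counts. Consequently, a nonadaptive sample of similar size succeeds with a probability that is exponentially small only in $M$. We show that such a sample, slightly enlarged, misses only $O(M)$ dimensions on average. In particular, a Poisson sample from the mixture with three times the reader's mean size misses at most $M$ dimensions on average, however large $k$ is.

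\subsection{Organization}

Section~\ref{sec:general} defines the model and proves the general comparison. Section~\ref{sec:good} treats codes with large distance, and Section~\ref{sec:noisy} treats noisy reads. Section~\ref{sec:conclusion} lists open problems. The appendices contain a lower-bound construction and the proof of an entropy inequality.

\section{Problem Setting and General Results}\label{sec:general}

\subsection{The Adaptive Coverage Depth Problem}

Let $\cC$ be an $[n,k,d]_q$ linear code with generator matrix $\bG=(\bg_1,\dots,\bg_n)$. Columns may be repeated or zero; a zero column models a failed read. We write $H_M\triangleq\sum_{j=1}^M1/j$, $a^+\triangleq\max\{a,0\}$, and $|\lambda|\triangleq\sum_i\lambda_i$ for a nonnegative vector $\lambda$.

For a probability law $\pi$ on $[n]$ and a set $U\subseteq\Fq^k$, let $\pi(U)$ be the mass of $\{j:\bg_j\in U\}$. Let $E(\pi)$ be the expected number of independent draws from $\pi$ needed for the drawn columns to span $\Fq^k$. For the uniform law we write $\E[\cC]$.

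\begin{problem}[Adaptive Coverage Depth]
A \emph{layout} with $M$ containers is a list $\mu_1,\dots,\mu_M$ of probability laws on $[n]$. A read from container $i$ returns a fresh index with law $\mu_i$. A \emph{reader} is a possibly randomized rule that selects the next container as a function of the earlier outcomes, and that stops only when the observed columns span $\Fq^k$. Let $N_i$ be the number of reads that it takes from container $i$, and put
\[
m_i\triangleq\E[N_i],\qquad m\triangleq(m_1,\dots,m_M),\qquad T\triangleq|m|.
\]
We call $T$ the \emph{cost} of the reader and assume that it is finite. The problem is to determine how small $T$ can be.
\end{problem}

\begin{definition}[Pooled Law and Effective Distance]
The \emph{pooled law} of a reader and its \emph{effective distance} are
\[
\pi\triangleq\sum_{i=1}^M\frac{m_i}{T}\mu_i,\qquad
D\triangleq\delta T,\quad\text{where }\delta\triangleq\min_{V\lneq\Fq^k}\bigl(1-\pi(V)\bigr).
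\]
\end{definition}

The minimum is attained at a hyperplane, so $\delta$ is the least $\pi$-mass of the support of a nonzero codeword. If $\pi$ is uniform, then $\delta=d/n$.

\begin{theorem}\label{thm:main}
For every linear code, every layout with $M$ containers and every reader, the pooled law satisfies the following bounds.
\begin{enumerate}
\item[(i)] $E(\pi)\le(H_M+3)\,T$.
\item[(ii)] If $D\le M$, then $E(\pi)\le\bigl(4+\ln(M/D)\bigr)T$.
\item[(iii)] If $D\ge M$, then $E(\pi)\le\Bigl(1+5\sqrt{\frac MD\ln\frac{eD}{M}}\Bigr)T$.
\end{enumerate}
\end{theorem}

\subsection{Rank Deficiency of Poisson Samples}

For $\lambda\in[0,\infty)^M$, let $S_\lambda$ be the multiset formed by $\Poi(\lambda_i)$ reads from container $i$, independently for each $i$. The multiplicities of the $n$ indices in $S_\lambda$ are independent Poisson variables. For a multiset $S$, let $\rank(S)$ be the rank of its columns and let $\dfc(S)\triangleq k-\rank(S)$ be its \emph{deficiency}. Define
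\[
c(\lambda)\triangleq\E[\dfc(S_\lambda)],\qquad R(\lambda)\triangleq\Pr\bigl(\dfc(S_\lambda)=0\bigr).
\]
Differentiating the Poisson weights gives, for every function $f$ growing at most exponentially in $|S|$,
\begin{equation}\label{eq:derivative}
\frac{\partial}{\partial\lambda_i}\E[f(S_\lambda)]=\E\bigl[f(S_\lambda+J)-f(S_\lambda)\bigr],
\end{equation}
where $J$ is one further independent read from container $i$.

The first lemma is from~\cite{DRY11}. We include its short proof.

\begin{lemma}\label{lem:convex}
The function $c$ is convex, and it is nonincreasing in each coordinate.
\end{lemma}

\begin{IEEEproof}
Monotonicity follows from~\eqref{eq:derivative}. Let $V$ be the span of $S$. The second difference
\[
\dfc(S+j+j')-\dfc(S+j)-\dfc(S+j')+\dfc(S)
\]
equals $1$ if $\bg_j$ and $\bg_{j'}$ generate the same one-dimensional subspace of $\Fq^k/V$, and equals $0$ otherwise. Applying~\eqref{eq:derivative} twice, with $V$ the span of $S_\lambda$, we get
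\[
\frac{\partial^2c}{\partial\lambda_i\partial\lambda_{i'}}
=\E\Biggl[\sum_{\substack{U\ge V\\ \dim(U/V)=1}}\mu_i(U\setminus V)\,\mu_{i'}(U\setminus V)\Biggr].
\]
The Hessian is thus an average of Gram matrices, and is positive semidefinite.
\end{IEEEproof}

The next lemma turns a small probability of full recovery into a bound on the mean deficiency.

\begin{lemma}\label{lem:harris}
Suppose that the supports of $\mu_1,\dots,\mu_M$ together span $\Fq^k$. For every $\lambda\in(0,\infty)^M$,
\begin{equation}\label{eq:harris}
A(\lambda)\triangleq\int_1^\infty c(s\lambda)\,\frac{ds}{s}\le-\ln R(\lambda).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Write $S=S_{s\lambda}$. As a function of $s$, the probability of any given value of $S$ is proportional to $s^{|S|}e^{-s|\lambda|}$. Since $\E[|S|]=s|\lambda|$, it follows that
\[
s\frac{d}{ds}\ln R(s\lambda)=\E\bigl[|S|\bigm|\dfc(S)=0\bigr]-\E\bigl[|S|\bigr].
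\]
The Harris inequality~\cite{Har60} states that two nondecreasing square-integrable functions of independent real random variables have nonnegative covariance. Both $|S|-\rank(S)$ and the indicator of $\dfc(S)=0$ are nondecreasing functions of the multiplicities. Hence
\[
\E\bigl[|S|-k\bigm|\dfc(S)=0\bigr]\ge\E\bigl[|S|-\rank(S)\bigr].
\]
Together these give $s\frac{d}{ds}\ln R(s\lambda)\ge c(s\lambda)$. We integrate over $s\ge1$ and use $R(s\lambda)\to1$.
\end{IEEEproof}

\subsection{A Dimension-Free Bound}

We now bring in the reader. Neither $k$ nor $T$ appears on the right side of the following inequality.

\begin{proposition}\label{prop:key}
For every reader and every $t>1$,
\begin{equation}\label{eq:key}
\int_t^\infty c(sm)\,\frac{ds}{s}\le M\ln\frac{t}{t-1}.
\end{equation}
\end{proposition}

\begin{IEEEproof}
Discarding the containers with $m_i=0$ leaves the left side unchanged and decreases the right side, so assume that all $m_i$ are positive. Since the reader succeeds, Lemma~\ref{lem:harris} applies. The left side of~\eqref{eq:key} is $A(tm)$.

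Fix $u\in(0,\infty)^M$, and let $\Lambda_1,\dots,\Lambda_M$ be independent exponential variables with rates $u_1,\dots,u_M$. We estimate $\E[R(\Lambda)]$ in two ways.

First, the numbers $K_i$ of reads that $S_\Lambda$ takes from the containers are independent, and $\Pr(K_i\ge\ell)=(1+u_i)^{-\ell}$ for every integer $\ell\ge0$. Generate an infinite sequence of reads from each container, independently of the $K_i$. Let $S_\Lambda$ consist of the first $K_i$ terms of the $i$-th sequence for each $i$, and run the reader on the same sequences. If $N_i\le K_i$ for all $i$, then $S_\Lambda$ contains everything that the reader saw, and so it spans. The vectors $N$ and $K$ are independent, so Jensen's inequality gives
\begin{equation}\label{eq:lower}
\E[R(\Lambda)]\ge\E\Biggl[\prod_{i=1}^M(1+u_i)^{-N_i}\Biggr]\ge\E\bigl[e^{-u\cdot N}\bigr]\ge e^{-u\cdot m}.
\end{equation}

Second, by Lemmas~\ref{lem:convex} and~\ref{lem:harris}, the function $A$ is finite, convex and coordinatewise nonincreasing on $(0,\infty)^M$. It therefore has a subgradient $-w$ at $tm$ with $w\in[0,\infty)^M$. By~\eqref{eq:harris},
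\begin{equation}\label{eq:tangent}
R(\lambda)\le\exp\bigl(-A(tm)+w\cdot(\lambda-tm)\bigr)\qquad\text{for all }\lambda\in(0,\infty)^M.
\end{equation}
Choose $u_i=tw_i+\zeta$ with $\zeta>0$. Then
\[
\E\bigl[e^{w\cdot\Lambda}\bigr]=\prod_{i=1}^M\frac{tw_i+\zeta}{(t-1)w_i+\zeta}\le\Bigl(\frac{t}{t-1}\Bigr)^M.
\]
Averaging~\eqref{eq:tangent} over $\Lambda$ and comparing with~\eqref{eq:lower} yields
\[
e^{-t\,w\cdot m-\zeta T}\le e^{-A(tm)-t\,w\cdot m}\Bigl(\frac{t}{t-1}\Bigr)^M.
\]
The factors involving $w$ cancel, and letting $\zeta\to0$ proves~\eqref{eq:key}.
\end{IEEEproof}

To collect the remaining dimensions we use a standard observation from stochastic covering; compare~\cite{GV06}.

\begin{lemma}\label{lem:exit}
For every subspace $V\lneq\Fq^k$,
\[
\sum_{i=1}^Mm_i\bigl(1-\mu_i(V)\bigr)\ge\max\{\codim(V),D\}.
\]
\end{lemma}

\begin{IEEEproof}
The left side equals $T(1-\pi(V))\ge D$. Conditioning on the history before each read shows that it is also the expected number of the reader's reads that fall outside $V$. These reads span $\Fq^k/V$, so there are at least $\codim(V)$ of them.
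\end{IEEEproof}

\begin{corollary}\label{cor:def}
Every reader satisfies $c(3m)\le M$. Moreover, for $x\in(0,1]$ and $\eta=\sqrt{x\ln(e/x)}$,
\begin{equation}\label{eq:near}
c\bigl((1+2\eta)m\bigr)\le3\eta M/x.
\end{equation}
\end{corollary}

\begin{IEEEproof}
By~\eqref{eq:derivative} and Lemma~\ref{lem:exit}, $\frac{d}{ds}c(sm)\le-c(sm)$. Hence $c(sm)\ge e^{3-s}c(3m)$ for $0\le s\le3$. Taking $t=3/2$ in~\eqref{eq:key} gives
\[
M\ln3\ge c(3m)\int_{3/2}^3\frac{e^{3-s}}{3}\,ds=c(3m)\,\frac{e^{3/2}-1}{3}.
\]
The last fraction exceeds $1.16>\ln3$, which proves the first claim.

For the second, note that $\sqrt x\le\eta\le1$. Taking $t=1+\eta$ in~\eqref{eq:key} and using the monotonicity of $c$, we obtain
\[
c\bigl((1+2\eta)m\bigr)\ln\frac{1+2\eta}{1+\eta}\le M\ln\Bigl(1+\frac1\eta\Bigr)\le M\ln\frac ex=\frac{M\eta^2}{x}.
\]
The logarithm on the left is at least $\eta/(1+2\eta)\ge\eta/3$.
\end{IEEEproof}

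\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let reads with law $\pi$ arrive as a Poisson process of rate $T$. The sample at time $t$ is distributed as $S_{tm}$. If $\sigma$ is the first time at which the sample spans, then $\E[\sigma]=E(\pi)/T$.

By Lemma~\ref{lem:exit}, while the deficiency equals $j\ge1$, it drops at rate at least $\max\{j,D\}$. Define the increasing concave function
\[
\psi(a)\triangleq\int_0^a\frac{dy}{\max\{\lceil y\rceil,D\}}.
\]
From a sample of deficiency $j$, the expected time to finish is at most $\psi(j)$. By Jensen's inequality, for every $t\ge0$,
\[
\frac{E(\pi)}{T}\le t+\E\bigl[\psi(\dfc(S_{tm}))\bigr]\le t+\psi\bigl(c(tm)\bigr).
\]
With $t=3$, Corollary~\ref{cor:def} bounds the right side by $3+\psi(M)$. We always have $\psi(M)\le H_M$, and for $D\le M$ we have $\psi(M)\le\int_0^M dy/\max\{y,D\}=1+\ln(M/D)$. This proves (i) and (ii).

For (iii), apply~\eqref{eq:near} with $x=M/D$ and take $t=1+2\eta$. Since $\psi(a)\le a/D$, the right side is at most $1+2\eta+3\eta$.
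\end{IEEEproof}

\begin{remark}
The proof uses only the rank function, so Theorem~\ref{thm:main} holds for every finite matroid. Also, Proposition~\ref{prop:key} never uses the fact that the reader is ignorant of future reads, and the proof of (iii) needs only the bound $D$ from Lemma~\ref{lem:exit}. Part (iii) therefore holds even for a reader that is shown the infinite read sequence of every container before it chooses $N_1,\dots,N_M$.
\end{remark}

\subsection{Tightness and the Role of the Hypotheses}

\begin{example}\label{ex:mds}
Take an $[M,k,d]$ MDS code and put one strand in each container. A reader that visits $k$ distinct containers chosen uniformly at random has $T=k$, a uniform pooled law, and $D=dk/M$. Here
\[
E(\pi)=M(H_M-H_{d-1}).
\]
No other single-container law does better, because uniform sampling maximizes the probability of spanning a transitive matroid with any given number of draws~\cite[Theorem~5.1]{Kov26}. For $d=1$ we have $E(\pi)/T=H_M$. For $d\le M/2$ we have $D\ge d/2$, and so $E(\pi)/T\ge\ln(M/d)\ge\ln(M/D)-\ln2$. Thus the factors in (i) and (ii) are tight up to additive constants.
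\end{example}

The next proposition, proved in Appendix~\ref{app:sqrt}, concerns part (iii).

\begin{proposition}\label{prop:sqrt}
Let $M$ and $r$ be positive integers and let $k=2Mr$. Over every finite field there is a code of dimension $k$, partitioned into $M$ uniformly sampled containers of equal size, with the following properties. Some reader has cost at most $k+\sqrt k+8M$. Every mixture $\pi$ of the containers has $\delta\ge1/4$ and $E(\pi)\ge k+\sqrt{Mk}/10$.
\end{proposition}

When $M$ and $r$ exceed an absolute constant, this example has $D=\Theta(k)$ and $E(\pi)/T=1+\Omega(\sqrt{M/D})$.

\begin{remark}
Both linearity and full-message recovery are needed for a logarithmic bound.

Consider first the nonlinear code $\{1^a0^{M-a}:0\le a\le M\}$, with one strand per container. Binary search uses $\lceil\log_2(M+1)\rceil$ reads. A single container cannot separate $a$ from $a-1$ until strand $a$ appears, so its cost for a uniform message is at least $\frac1{M+1}\sum_{a=1}^M1/\pi_a\ge M^2/(M+1)$.

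For random access, let one container be uniform on $\be_0+\be_1,\dots,\be_0+\be_{M-1}$, and let the other containers hold $\be_1,\dots,\be_{M-1}$, one each. Two adaptive reads recover $\be_0$. A mixture must produce both $\be_0+\be_i$ and $\be_i$ for some $i$. Two given reads do so with probability $O(1/M)$, so $\Omega(\sqrt M)$ reads are needed.
\end{remark}

\section{Adaptive Coverage Depth of Codes with Large Distance}\label{sec:good}

\subsection{Balanced Partitions with Synchronous Reading}

In the model of~\cite{KEWD26}, the containers are uniform on the parts of a partition $\cP$ of $[n]$, and each is read once per round. Let $\tau(\bG,\cP)$ be the number of rounds needed for recovery.

\begin{corollary}\label{cor:sync}
Let $\cP$ partition an $[n,k,d]_q$ code into $M$ parts of equal size, and put $x\triangleq n/(d\,\E[\tau(\bG,\cP)])$. If $x\le1$, then
\[
\E[\cC]\le\Bigl(1+5\sqrt{x\ln(e/x)}\Bigr)\,M\,\E[\tau(\bG,\cP)].
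\]
\end{corollary}

\begin{IEEEproof}
The synchronous reader has $m_i=\E[\tau(\bG,\cP)]$ for every $i$. Its pooled law is uniform, so $\delta=d/n$ and $M/D=x$. Apply Theorem~\ref{thm:main}(iii).
\end{IEEEproof}

For codes with relative distance bounded away from zero, a balanced partition can therefore save a constant fraction of the reads only if the expected number of rounds stays bounded. The absence of a first-order saving was proved in~\cite[Section~III-B]{KEWD26} for MDS codes with containers of size $k^\varepsilon$.

\subsection{Optimal Layouts with Optimal Reading}

Let $T_M(\cC)$ be the infimum of the cost over all layouts with $M$ containers and all readers. In particular, $T_1(\cC)=\inf_\pi E(\pi)$ is the cost of the best single container. Theorem~\ref{thm:main}(i) and Example~\ref{ex:mds} give
\[
H_M\le\sup_{\cC}\frac{T_1(\cC)}{T_M(\cC)}\le H_M+3.
\]
For asymptotically good codes, we can determine how many containers a first-order saving requires.

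\begin{theorem}\label{thm:good}
For every $\rho\in(0,1]$ there is a constant $C_\rho$ such that, for every $[n,k,d]_q$ linear code with $k\ge\rho n$ and $d\ge\rho n$, and every $1\le M\le k$,
\[
\frac{k(k-1)}{3n^2}\,(M-1)\le T_1(\cC)-T_M(\cC)\le C_\rho\sqrt{Mk\ln\frac{ek}{M}}.
\]
Consequently, along any sequence of such codes with $k\to\infty$, we have $T_M(\cC)/T_1(\cC)\to1$ if and only if $M/k\to0$.
\end{theorem}

\begin{IEEEproof}
We begin with the lower bound. Fix a law $\pi$ with $E(\pi)<\infty$, and let $I$ consist of its $M-1$ heaviest indices. Since $M-1<k$, some mass lies outside $I$. Put each strand of $I$ in its own container, and give the last container the law $\pi$ conditioned on $[n]\setminus I$.

A reader can simulate draws from $\pi$ by choosing containers with the corresponding probabilities. It skips every repeated visit to a strand of $I$, since the outcome is already known. The simulation lasts at least $k$ draws, so the expected number of skipped reads is at least $\sum_{j\in I}f(\pi_j)$, where
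\[
f(p)\triangleq\E\bigl[(\Bin(k,p)-1)^+\bigr]=kp-1+(1-p)^k.
\]
The function $f$ is increasing and convex, and $I$ has mass at least $(M-1)/n$. The sum is therefore at least $(M-1)f(1/n)$. By the Bonferroni inequalities,
\[
f(1/n)\ge\binom k2n^{-2}-\binom k3n^{-3}\ge\frac{k(k-1)}{3n^2}.
\]
Taking the infimum over $\pi$ proves the lower bound.

For the upper bound, note that a uniform read leaves any proper subspace with probability at least $d/n\ge\rho$. Hence $k\le T_1(\cC)\le k/\rho$. It suffices to bound $T_1(\cC)-T$ for a reader of cost $T\le k/\rho$, and by enlarging $C_\rho$ we may assume that $k$ is large. Put
\[
\eta\triangleq\sqrt{\frac Mk\ln\frac{ek}{M}},\qquad\lambda\triangleq(1+2\eta)m,\qquad y\triangleq\bigl(3+\rho^{-1/2}\bigr)\eta k.
\]
Since $M\ln(ek/M)$ increases on $1\le M\le k$, we have $\eta k\ge\sqrt{k\ln k}$. By~\eqref{eq:near} with $x=M/k$, we have $c(\lambda)\le3\eta k$. Therefore $y\ge c(\lambda)+\sqrt{n\ln k}$.

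The $n$ strands occur in $S_\lambda$ independently, and each affects the deficiency by at most one. McDiarmid's inequality~\cite{McD89} bounds the probability that such a function exceeds its mean by $a$ by $e^{-2a^2/n}$. Thus $\Pr(\dfc(S_\lambda)>y)\le k^{-2}$.

Now add uniform reads, arriving as an independent Poisson process of rate $2y/\rho$ for one unit of time. Until the sample spans, its rank grows at rate at least $2y$. If $\dfc(S_\lambda)\le y$, the probability of failing to span is therefore at most
\[
\Pr\bigl(\Poi(2y)<y\bigr)\le e^{-y/4}\le k^{-2}
\]
for large $k$, by the Chernoff bound.

The combined sample is a Poisson sample of mean size $B=(1+2\eta)T+2y/\rho$ from a single law $\pi'$, and it spans with probability at least $1-2k^{-2}$. Run a Poisson process of rate $B$ with law $\pi'$, and regard successive unit intervals as independent attempts. This gives
\[
T_1(\cC)\le E(\pi')\le\frac{B}{1-2k^{-2}}=T+O_\rho(\eta k),
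\]
as required. The final assertion follows from the two bounds and $k\le T_1(\cC)\le k/\rho$.
\end{IEEEproof}

\section{Adaptive Coverage Depth under Noisy Reads}\label{sec:noisy}

\subsection{Model and Result}

Let the message $X$ be uniform on $\Fq^k$. A read of strand $j$ now returns $(j,\,X\cdot\bg_j+Z)$, where $Z$ is fresh noise with law $W_j$ on $\Fq$. The index $j$ is read correctly. We assume that, for some $L\ge0$,
\begin{equation}\label{eq:LR}
W_j(z)\le e^LW_j(z')\qquad\text{for all }j\in[n]\text{ and }z,z'\in\Fq.
\end{equation}
This includes every $q$-ary symmetric channel with error probability strictly between $0$ and $1$. A reader may use all observed values, may stop at any time, and then outputs an estimate of $X$. Its error probability, its means $m_i$ and its cost $T\in(0,\infty)$ are averaged over $X$.

Entropies are in nats, and $h$ is the binary entropy function. The role of the relative distance is played by
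\[
\beta(\pi)\triangleq\min_{x\ne0}\sum_{j=1}^n\pi_j\Bigl(1-\sum_{z\in\Fq}\sqrt{W_j(z)W_j(z+x\cdot\bg_j)}\Bigr).
\]

\begin{theorem}\label{thm:noisy}
Assume~\eqref{eq:LR}, and suppose that a reader of $M$ containers has cost $T$ and error probability at most $\varepsilon\in(0,1/2]$.
\begin{enumerate}
\item[(i)] There is a mixture of the containers from which a Poisson sample of mean size at most
\[
\frac{T}{1-\varepsilon}\Bigl(\ln\frac{M(L+2)}{\varepsilon}+10\Bigr)
\]
can be decoded with error probability at most $\varepsilon+h(\varepsilon)/(1-\varepsilon)$.
\item[(ii)] Consider a sequence of such instances, each having a mixture $\pi_0$ of its containers with $M(L+2)=o(\beta(\pi_0)T)$. Then there are mixtures from which Poisson samples of mean size at most $(1+o(1))T/(1-\varepsilon)$ can be decoded with error probability $o(1)$.
\end{enumerate}
\end{theorem}

For a fixed $q$-ary symmetric channel of positive capacity and uniform $\pi_0$, the quantity $\beta(\pi_0)$ is a positive constant times $d/n$. For a partition of a code with linear distance into uniformly sampled containers, the condition in (ii) is then simply $M=o(T)$.

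\subsection{Proof of Theorem~\ref{thm:noisy}}

Let $S_\lambda$ now be the multiset of noisy reads. Given this multiset, the order of the reads and their containers of origin carry no information about $X$. Thus $S_\lambda$ is equivalent to a Poisson sample of mean size $|\lambda|$ from a mixture. Let $p(x\mid S)$ be the posterior law of the message, and define
\[
\cH(\lambda)\triangleq H(X\mid S_\lambda),\qquad P(\lambda)\triangleq\E\bigl[\max_xp(x\mid S_\lambda)\bigr].
\]
These take the places of $c$ and $R$. The optimal error probability satisfies
\begin{equation}\label{eq:error}
1-P(\lambda)\le\E[1-p(X\mid S_\lambda)]\le\cH(\lambda).
\end{equation}
We do not have an analogue of Lemma~\ref{lem:convex}, so we select the mixture by counting. Write $T'\triangleq T/(1-\varepsilon)$.

\begin{lemma}\label{lem:select}
For every $\eta\in(0,1]$ there is a vector $\lambda$ with $|\lambda|\le(1+2\eta)T'$ and $P(\lambda)\ge(\eta/9)^{M+1}$.
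\end{lemma}

\begin{IEEEproof}
Attach the successive reads of each container to the points of an independent Poisson process of rate one. Then $S_\lambda$ consists of the reads of container $i$ that arrive by time $\lambda_i$, for each $i$. Run the reader on these reads, and let $\Lambda_i$ be the arrival time of the last read that it uses from container $i$, or $0$ if it uses none. The arrival times are independent of the reader's decisions, so $\E[|\Lambda|]=T$. By Markov's inequality, the probability that the reader is correct and $|\Lambda|\le(1+\eta)T'$ is at least
\[
(1-\varepsilon)-\frac{1-\varepsilon}{1+\eta}\ge\frac\eta4.
\]
On this event, round each $\Lambda_i$ up to a positive multiple of $\eta T'/M$. The rounded vector has sum at most $(1+2\eta)T'$, so the number of its possible values is at most
\[
\binom{\lfloor M(2+1/\eta)\rfloor}{M}\le\bigl(e(2+1/\eta)\bigr)^M\le(9/\eta)^M.
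\]
For one such value $\lambda$, with probability at least $(\eta/4)(\eta/9)^M$ the reader is correct and uses only reads in $S_\lambda$. A decoder that simulates the reader on $S_\lambda$ succeeds with at least this probability.
\end{IEEEproof}

The next lemma replaces Lemma~\ref{lem:harris}. Its proof is in Appendix~\ref{app:entropy}.

\begin{lemma}\label{lem:hyper}
Under~\eqref{eq:LR}, for every $\lambda$ and every $\eta>0$,
\[
\cH(e^\eta\lambda)\le\Bigl(1+\frac{L+1}{\eta}\Bigr)\ln\frac1{P(\lambda)}.
\]
\end{lemma}

The third lemma replaces Lemma~\ref{lem:exit}.

\begin{lemma}\label{lem:decay}
For every $\lambda$ and every $t\ge0$,
\[
\cH(\lambda+tm)\le\frac{h(\varepsilon)}{1-\varepsilon}+e^{-(1-\varepsilon)t}\,\cH(\lambda).
\]
\end{lemma}

\begin{IEEEproof}
We first symmetrize the reader. Draw a uniform $X'\in\Fq^k$, add $X'\cdot\bg_j$ to every value read from strand $j$, run the original reader, and subtract $X'$ from its answer. By linearity, the original reader is run on the message $X+X'$, which is uniform and independent of $X$. The means $m_i$ and the error probability are unchanged, while the counts $N_i$ and the error event are now independent of $X$.

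Let $S=S_{\lambda+tm}$, and let $Y_i$ be one fresh read from container $i$. Applying~\eqref{eq:derivative} conditionally on $X$ gives
\[
-\frac{d}{dt}\cH(\lambda+tm)=\sum_{i=1}^Mm_i\,I(X;Y_i\mid S).
\]
Run the symmetrized reader on fresh reads, and let $Y$ be its transcript, including its random choices. Let $Q(\cdot\mid S)$ be the law of the transcript when the reader is instead given independent reads, those from container $i$ having the conditional law of $Y_i$ given $S$. This law has mass at most one on finite transcripts. By the nonnegativity of relative entropy, $I(X;Y\mid S)$ is at most the expected log-likelihood ratio of the true law of $Y$ given $X$ against $Q(\cdot\mid S)$.

That log-likelihood ratio is a sum with one term per read, each of absolute value at most $L$. Given $(X,S)$, the expected number of reads from container $i$ is $m_i$. Wald's identity, followed by averaging over $(X,S)$, yields
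\[
I(X;Y\mid S)\le\sum_{i=1}^Mm_i\,I(X;Y_i\mid S).
\]

On the other hand, the error event is independent of $(X,S)$, and $Y$ determines $X$ when there is no error. Conditioning on whether an error occurs gives $H(X\mid S,Y)\le h(\varepsilon)+\varepsilon H(X\mid S)$. Therefore
\[
-\frac{d}{dt}\cH(\lambda+tm)\ge I(X;Y\mid S)\ge(1-\varepsilon)\cH(\lambda+tm)-h(\varepsilon),
\]
and the lemma follows by integration.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noisy}]
By Lemmas~\ref{lem:select} and~\ref{lem:hyper}, for each $\eta\in(0,1]$ there is a vector $\lambda^{(\eta)}$ with
\[
|\lambda^{(\eta)}|\le e^\eta(1+2\eta)T',\qquad
\cH(\lambda^{(\eta)})\le\kappa_\eta\triangleq\frac{2M(L+2)}{\eta}\ln\frac9\eta.
\]

For (i), use the vector $\lambda^{(1)}+tm$ with $t=\ln(\kappa_1/\varepsilon)/(1-\varepsilon)$. The error bound follows from Lemma~\ref{lem:decay} and~\eqref{eq:error}. The mean sample size is at most $(3e+\ln(\kappa_1/\varepsilon))T'$, and $3e+\ln(2\ln9)<10$.

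For (ii), put $a\triangleq\eta\beta(\pi_0)T/2$, and let $\eta\to0$ slowly enough that $\kappa_\eta/a\to0$. This is possible by hypothesis, and it forces $a\to\infty$. From $S=S_{\lambda^{(\eta)}}$, form the list of messages $x$ with $p(x\mid S)\ge e^{-a}$. The list has at most $e^a$ members. By Markov's inequality applied to $-\ln p(X\mid S)$, it omits $X$ with probability at most $\kappa_\eta/a$.

Take an independent Poisson sample of mean size $\eta T$ from $\pi_0$, and output the member of the list under which this sample is most likely. For two distinct messages, the laws of this sample have Bhattacharyya coefficient at most $e^{-\eta T\beta(\pi_0)}=e^{-2a}$, and this coefficient bounds the pairwise error probability. The total error probability is thus at most $\kappa_\eta/a+e^{-a}=o(1)$. The two samples together form a Poisson sample from one mixture, of mean size at most $(1+o(1))T'$, and its optimal decoder does at least as well.
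\end{IEEEproof}

\begin{remark}
The leading term $\ln M$ in (i) is needed. Take the binary identity code of dimension $M$, one strand per container, and crossover probability $\varepsilon/M$ with $\varepsilon=1/\ln M$. Reading each strand once gives $T=M$ and error probability at most $\varepsilon$. Since $L\le\ln(M/\varepsilon)$, the sample size in (i) is $(1+o(1))M\ln M$. A Poisson sample of mean size at most $M\ln M$ from any law contains every strand with probability at most $(1-1/M)^M$, by the concavity of $\ln(1-e^{-x})$. Its error probability is therefore at least $(1-1/e)/2$.
\end{remark}

\section{Conclusion and Open Problems}\label{sec:conclusion}

For noiseless full-message recovery with a linear code, $M$ containers reduce the sequencing cost by a factor of at most $H_M+3$ compared with the best single container, however they are filled and read. For asymptotically good codes, they give no first-order reduction until their number is proportional to the dimension. The following questions remain open.

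\begin{enumerate}
\item \emph{The exact worst case.} Can $H_M+3$ be replaced by $H_M$ in Theorem~\ref{thm:main}(i)? This would make the coupon collector exactly extremal.

\item \emph{The second-order term.} Theorem~\ref{thm:main}(iii) and Proposition~\ref{prop:sqrt} differ by a factor of order $\sqrt{\ln(eD/M)}$. The gap would close if the left side of~\eqref{eq:key} were $O(M)$ at $t=1$.

\item \emph{More general noise.} Theorem~\ref{thm:noisy} requires additive noise, bounded likelihood ratios and correct indices, and part (i) loses a factor of order $\ln(1/\varepsilon)$ in the error probability. It would be useful to remove these restrictions, and in particular to allow insertions and deletions.
\end{enumerate}

\appendices

\section{Proof of Proposition~\ref{prop:sqrt}}\label{app:sqrt}

\begin{IEEEproof}
Choose $r$-dimensional subspaces $V_1,\dots,V_M$ of $\Fq^k$ whose sum is direct. Container $i$ holds $q^{k-r}$ copies of every vector of $V_i$, called \emph{local} strands, and one copy of every vector of $\Fq^k$, called \emph{global} strands. Each read is local or global with probability $1/2$. A global read leaves a given hyperplane with probability $1-1/q$, so every mixture has $\delta\ge1/4$.

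Consider a mixture with weights $p_1,\dots,p_M$. Among its first $k$ reads, the number $B_i$ of local reads from container $i$ has law $\Bin(k,p_i/2)$. These $B_i$ reads have rank at most $r$, so at least $\sum_i(B_i-r)^+$ further reads are needed. The map $p\mapsto\E[(\Bin(k,p)-r)^+]$ is convex, because $(\cdot-r)^+$ has nonnegative second differences. Hence
\[
E(\pi)\ge k+M\,\E[Y^+],\qquad\text{where }Y\triangleq\Bin\bigl(k,\tfrac1{2M}\bigr)-r.
\]
The variable $Y$ has mean zero, variance $v\ge r/2\ge1/2$, and fourth moment at most $3v^2+v\le5v^2$. By H\"older's inequality,
\[
\E[Y^+]=\frac12\E[|Y|]\ge\frac{v^{3/2}}{2\sqrt{\E[Y^4]}}\ge\sqrt{\frac r{40}}.
\]
Thus $E(\pi)\ge k+\sqrt{Mk/80}\ge k+\sqrt{Mk}/10$.

We now describe the reader. Spanning $\Fq^\ell$ with uniform vectors takes $\sum_{j=1}^\ell(1-q^{-j})^{-1}\le\ell+2$ draws on average. For each $i$ in turn, the reader samples container $i$ until its local reads span $V_i$. This first stage costs at most $2M(r+2)=k+4M$ reads on average.

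Let $Z_0$ count the global reads that precede the $r$-th local read of their container, summed over the containers. All of them are made in the first stage. The variable $Z_0$ is a sum of $Mr$ independent geometric variables with mean $1$ and variance $2$, so $\E[(Mr-Z_0)^+]\le\sqrt k/2$.

The reader then samples any one container until the global reads span the quotient by $V_1\oplus\cdots\oplus V_M$, which has dimension $Mr$. The total number $Z_1$ of global reads needed for this satisfies $Z_1\ge Mr$ and $\E[Z_1]\le Mr+2$. The second stage needs at most $(Z_1-Mr)+(Mr-Z_0)^+$ global reads, at two reads each on average. Its cost is therefore at most $4+\sqrt k$, and $T\le k+4M+4+\sqrt k\le k+\sqrt k+8M$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:hyper}}\label{app:entropy}

Put $\phi(a)\triangleq a\ln a-a+1$ and $\Ent(f)\triangleq\E[f\ln f]-\E[f]\ln\E[f]$. We use the following special case of Wu's inequality.

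\begin{theorem}[{\cite{Wu00}}]\label{thm:wu}
Let $S$ be a random multiset on a finite set, with independent Poisson multiplicities of means $\omega(z)$. For every bounded positive function $f$,
\[
\Ent\bigl(f(S)\bigr)\le\E\Biggl[f(S)\sum_z\omega(z)\,\phi\Bigl(\frac{f(S+z)}{f(S)}\Bigr)\Biggr].
\]
\end{theorem}

The argument below follows Gross's method of deriving hypercontractivity from a logarithmic Sobolev inequality~\cite{Gro75}, with the sampling intensity in the role of time.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:hyper}]
The code is linear and the noise is additive, so the law of $p(X\mid S)$ given $X=x$ does not depend on $x$. We condition on $X=0$ and write $\Gamma(S)\triangleq p(0\mid S)$. The read $z=(j,y)$ then has mean multiplicity $s\,\omega(z)$ in $S_{s\lambda}$, where $\omega(j,y)\triangleq\sum_i\lambda_i\mu_i(j)W_j(y)$. By Bayes' rule,
\[
r(S,z)\triangleq\frac{\Gamma(S+z)}{\Gamma(S)}=\frac{W_j(y)}{\sum_xp(x\mid S)\,W_j(y-x\cdot\bg_j)}.
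\]
For every $S$, assumption~\eqref{eq:LR} and summation over $y$ give, respectively,
\begin{equation}\label{eq:r}
r(S,z)\le e^L,\qquad\sum_z\omega(z)\bigl(r(S,z)^{-1}-1\bigr)=0.
\end{equation}

Let $F(\theta,s)\triangleq\E[\Gamma(S_{s\lambda})^\theta]$. Since $q^{-k}e^{-L|S|}\le\Gamma(S)\le1$, the function $F$ is smooth for real $\theta$ and $s>0$. By~\eqref{eq:derivative} and~\eqref{eq:r},
\begin{equation}\label{eq:Fs}
\partial_sF=\E\Bigl[\Gamma^\theta\sum_z\omega(z)\bigl(r^\theta-1+\theta(r^{-1}-1)\bigr)\Bigr].
\end{equation}

We claim that, for $\theta>0$ and $v\le L$,
\begin{equation}\label{eq:pointwise}
\phi(e^{\theta v})\le\theta(L+1)\bigl(e^{\theta v}-1+\theta(e^{-v}-1)\bigr).
\end{equation}
The right side minus the left side vanishes at $v=0$, and its derivative in $v$ is
\[
\theta^2e^{\theta v}\Bigl((L+1)\bigl(1-e^{-(1+\theta)v}\bigr)-v\Bigr).
\]
For $0\le v\le L$ this is nonnegative, because $1-e^{-(1+\theta)v}\ge v/(1+v)$. For $v\le0$ it is nonpositive, because $1-e^{-(1+\theta)v}\le v\le0$. This proves~\eqref{eq:pointwise}.

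Apply Theorem~\ref{thm:wu} to $f=\Gamma^\theta$, and then use~\eqref{eq:pointwise} with $v=\ln r$ and~\eqref{eq:Fs}. The result is $\Ent(\Gamma^\theta)\le\theta(L+1)\,s\,\partial_sF$. Hence $\Phi\triangleq\theta^{-1}\ln F$ satisfies
\[
\partial_\theta\Phi=\frac{\Ent(\Gamma^\theta)}{\theta^2F}\le(L+1)\,s\,\partial_s\Phi.
\]
It follows that $\theta\mapsto\Phi(\theta,e^{\eta-(L+1)\theta})$ is nonincreasing for $\theta>0$. Its limit as $\theta\to0$ is $\E[\ln\Gamma(S_{e^\eta\lambda})]=-\cH(e^\eta\lambda)$. Evaluating it at $\theta_0=\eta/(L+1)$ gives
\[
\cH(e^\eta\lambda)\le-\frac1{\theta_0}\ln F(\theta_0,1).
\]
Finally, we return to a uniform message $X$ and apply Jensen's inequality:
\[
F(\theta_0,1)=\E\Bigl[\sum_xp(x\mid S_\lambda)^{1+\theta_0}\Bigr]\ge P(\lambda)^{1+\theta_0}.
\]
The last two displays prove the lemma.
\end{IEEEproof}

\end{document}
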